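# Sharp limits on transferring compressed random features across datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent compression replaces a large pool of random Fourier features by a small weighted subset, but that subset is tied to one dataset. Agrawal, Campbell, Huggins and Broderick, who introduced the method, proposed transferring the weights between related datasets. We determine how well this can be done. Suppose that $T$ datasets share $J$ features, that each may add $s$ features of its own, and that every kernel matrix must be approximated with mean squared error $\epsilon$. If the shared weights are frozen up to scale, as in warm-started Frank–Wolfe, the worst-case $J$ has order $\epsilon^{-1}\big(1+\log(2+\epsilon T)/\sqrt{s+1}\big)$, outside a narrow range of $T$. If they may be refitted, it has order $\epsilon^{-1}+\log T/\sqrt{\epsilon(s+1)}$ for all $T$, and no choice of frequencies does better. Both laws hold for every stationary kernel with a spectral density, in every dimension. We also show that exponential compression does not survive sharing. There are five-point datasets with identical Laplace kernel matrices that need at most 15 features each but, once $T$ is large, order $\epsilon^{-1/2}\log T$ together. The Gaussian kernel behaves almost the same way.

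## 1 Introduction

Random Fourier features [17] make kernel methods affordable on large datasets by replacing the kernel matrix with a product of thin factors. Their weakness is the number of features, since mean squared error $\epsilon$ takes about $1/\epsilon$ of them. Agrawal et al. [1] address this by drawing a pool of $J_+$ features and selecting a sparse, nonnegatively weighted subset with Frank–Wolfe (FW) [5] or greedy iterative geodesic ascent (GIGA) [4]. For a fixed dataset, their bound on the size of the subset is $O(\log J_+)$.

The pool serves many datasets at once, whereas the subset is fitted to one. This matters when a feature map is stored once and used for many tasks, or when the same data are analyzed at many bandwidths. The conclusion of [1] accordingly proposes transferring feature weights among related datasets. How much compression can such a transfer retain?

We answer this question for two natural forms of transfer. In the first, each dataset rescales a common weight vector and adds $s$ private features. In the second, it may also refit the common weights. We find that $s$ private features divide the cost of sharing by $\sqrt{s+1}$ and no more, and that refitting saves a further factor of about $\epsilon^{-1/2}$. The lower bounds hold for closely related datasets: for frozen weights they are rescalings of a single dataset on a line.

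We then turn to datasets that are individually as compressible as one could hope. Their shared features number about $\epsilon^{-1/2}\log T$ in the worst case. Under sharing, logarithmic compression thus becomes square-root compression.

## 2 Preliminaries and related work

Let $k(x,y)=\mathbb E_{\omega\sim Q}\cos(\omega^\top(x-y))$, where $Q$ is a symmetric probability measure on $\mathbb R^p$. A *feature* is a pair $\xi=(\omega,b)$, with $z_\xi(x)=\sqrt2\cos(\omega^\top x+b)$. The *pool* consists of $J_+$ independent features $\xi_j\sim Q\otimes\mathrm{Unif}[0,2\pi]$, so that $\mathbb E\,z_{\xi_j}(x)z_{\xi_j}(y)=k(x,y)$.

A *weighting* $w$ assigns nonnegative weights to finitely many features and defines $k_w(x,y)=\sum_\xi w(\xi)z_\xi(x)z_\xi(y)$. As in [1], its error on a dataset $X=(x_1,\dots,x_N)$ is the normalized squared Frobenius distance
$$\operatorname{err}_X(w)=\frac1{N^2}\sum_{i,l=1}^N\big(k(x_i,x_l)-k_w(x_i,x_l)\big)^2 .$$
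Put $V_X(\xi)=N^{-1}\big(z_\xi(x_i)z_\xi(x_l)\big)_{i,l}$, a matrix of Frobenius norm at most 2. The *lifted dimension* of $X$ is the dimension of the span of these matrices. It is at most $N(N+1)/2$.

Throughout, $\gamma=\sqrt\epsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**One weighting for all datasets.** Concentration and a union bound show that $O(\epsilon^{-1}\log 2T)$ equally weighted random features serve $T$ datasets [17, 21]. Alon's rank bound [2], applied to two-point datasets, gives the lower bound $\Omega(\epsilon^{-1}\log T/\log(1/\epsilon))$ for $T\ge\epsilon^{-2}$. Mahabadi, Silwal and Wagner [13] use this argument against data-independent feature maps. It says nothing once weights may depend on the dataset.

For $T$ scalar constraints, the rate $\epsilon^{-1}\log(2+\epsilon T)$ is familiar from Spencer's theorem [20]. Our frozen bound at $s=0$ is its vector-valued counterpart, and the new content is the dependence on $s$. Discrepancy methods also underlie kernel thinning [6] and the sparsifiers of Reis and Rothvoss [18], whose reweighting step we borrow.

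**Reweighting random nodes.** Building on [10], Hayakawa [9] shows that the convex hull of $n$ bounded i.i.d. vectors in dimension $D$ comes within $O((D+\log(1/\delta))/n)$ of their mean, with probability $1-\delta$. This is the closest result to our refitted upper bounds. It yields $O((D+\log T)/\sqrt\epsilon)$ shared features when $s=0$ and the lifted dimension is $D$. We need a bound that is free of $D$ and accounts for private features. Neumayer, Schäfer and Ullrich [15] obtain optimal positive quadrature rules by sampling from a density adapted to one function space, which here would mean one dataset.

We know of no earlier lower bound on the cost of sharing when the weights may adapt to each dataset. Our proofs do not use the theorems of [1].

## 3 Random feature transfer via shared coresets

In this section we define the two forms of transfer, derive an algorithm for both, and state how many shared features they require.

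### 3.1 Algorithm derivation

**Definition 3.1.** Fix datasets $X_1,\dots,X_T$, an accuracy $\epsilon>0$ and an integer $s\ge0$. A *refitted transfer* of size $J$ is a set of at most $J$ shared features, together with weightings
$$w_t=w_t^{\rm sh}+u_t,\qquad \operatorname{err}_{X_t}(w_t)\le\epsilon\qquad(1\le t\le T).$$
Here $w_t^{\rm sh}\ge0$ uses only shared features, and $u_t\ge0$ uses at most $s$ features. The transfer is *frozen* if $w_t^{\rm sh}=\alpha_tw_0$ for one weighting $w_0$ and scalars $\alpha_t\ge0$. We write $J_{\rm ref}$ and $J_{\rm frz}$ for the least sizes attainable with features from the pool.

An iteration of FW or GIGA rescales the current weights and increases one of them. So $s$ iterations from a common starting point always produce weights of the frozen form. Both methods in [1] are therefore subject to our frozen lower bound, whatever the starting weights on the pool and whichever datapoint pairs are sampled.

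To construct transfers, let $\bar V_t$ be the pool average of $V_{X_t}$, and set
$$v_{tj}=\tfrac14\big(V_{X_t}(\xi_j)-\bar V_t\big),\qquad v_t(w)=\sum_jw_jv_{tj}.$$
For each $t$, the vectors $v_{tj}$ have average zero and diameter at most 1, hence norm at most 1. Call the pool *accurate* if its uniform weighting has error at most $\epsilon/4$ on every $X_t$. For an accurate pool and a probability vector $w$, the triangle inequality gives
$$\|v_t(w)\|\le\gamma/8\quad\Longrightarrow\quad\operatorname{err}_{X_t}(w)\le\epsilon.\tag{1}$$

The idea is to reserve a small mass $\eta$ for each dataset to spread over the whole pool. Rounding this mass to $s$ features costs only $\eta/\sqrt s$ in norm.

> **Algorithm 1: Feature transfer**
>
> **Input:** the pool, datasets $X_1,\dots,X_T$, budgets $J$ and $s$, reserved mass $\eta$.
>
> 1. Draw $J$ shared features uniformly from the pool, with empirical distribution $w_0$. In the frozen case with $T<J^2$, obtain $w_0$ instead by the thinning in Lemma B.1.
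> 2. For each $t$, minimize $\|v_t((1-\eta)w^{\rm sh}+\eta u)\|$ over probability vectors $u$ on the pool. In the frozen case fix $w^{\rm sh}=w_0$. In the refitted case also minimize over probability vectors $w^{\rm sh}$ on the shared features.
> 3. Replace $u$ by an average of $s$ features using Maurey's lemma. If $s=0$, replace it by $w^{\rm sh}$.
> 4. **Return** $w_t=(1-\eta)w^{\rm sh}+\eta u$.

### 3.2 Theoretical results

Our results hold under the following conditions, where $c_0$ is a small and $C_0$ a large absolute constant.

**Assumption 3.2.** (a) $Q$ has a density. (b) $\epsilon(s+1)\le c_0$. (c) $J_+\ge C_0\epsilon^{-1}\log 2T$.

Part (a) covers the Gaussian, Laplace and Matérn kernels. Part (b) excludes, up to a constant, only the range in which the private features suffice by themselves. Part (c) makes the pool accurate with probability at least $0.9$.

**Table 1.** Worst-case number of shared features, up to constant factors. The lower bound in the last row is for the Laplace kernel.

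| Transfer | Sufficient | Necessary |
|---|---|---|
| Frozen | $\dfrac1\epsilon+\dfrac{\log(2+\epsilon T)}{\epsilon\sqrt{s+1}}$ | the same, with $T/\log J_+$ for $T$ |
| Refitted | $\dfrac1\epsilon+\dfrac{\log T}{\sqrt{\epsilon(s+1)}}$ | the same |
| Refitted, $s=0$, five points per dataset | $\dfrac{\log(1+\sqrt\epsilon\,T)}{\sqrt\epsilon}$ | the same, with $T/\log J_+$ for $T$ |

**Theorem 3.3 (Frozen weights).** *Let Assumption 3.2 hold.*

*(a) For any $T$ datasets, with probability at least $0.9$,*
$$J_{\rm frz}\le\frac C\epsilon\left(1+\frac{\log(2+\epsilon T)}{\sqrt{s+1}}\right).$$

*(b) There are $T$ rescalings of one dataset on a line for which, with probability at least $0.9$,*
$$J_{\rm frz}\ge\frac c\epsilon\left(1+\frac{\log(2+\epsilon T/\log J_+)}{\sqrt{s+1}}\right).$$
*This remains true if the private features may come from outside the pool.*

The two bounds agree up to constants unless $1<\epsilon T<\log^2J_+$. In that range their ratio is $O(\log\log J_+)$.

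**Theorem 3.4 (Refitted weights).** *Let Assumption 3.2 hold.*

*(a) For any $T$ datasets, with probability at least $0.9$,*
$$J_{\rm ref}\le C\left(\frac1\epsilon+\frac{\log T}{\sqrt{\epsilon(s+1)}}\right).$$

*(b) There are $T$ explicit datasets on a line for which every refitted transfer has size at least*
$$c\left(\frac1\epsilon+\frac{\log T}{\sqrt{\epsilon(s+1)}}\right),$$
*even if all frequencies and phases may be chosen freely.*

Theorem 3.4(b) rules out any gain from a larger pool, or from generating the pool by quasi-Monte Carlo or importance sampling. Together, the theorems determine how much adaptation makes $T$ datasets as cheap as a single worst-case one.

**Corollary 3.5.** *Let Assumption 3.2 hold, with $\epsilon T\ge\log^2J_+$. In the worst case, $O(1/\epsilon)$ shared features suffice for frozen transfer if and only if $s+1=\Omega(\log^2(\epsilon T))$. They suffice for refitted transfer if and only if $s+1=\Omega(\epsilon\log^2T)$.*

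*Proof.* We have $\epsilon T/\log J_+\ge\sqrt{\epsilon T}$. Compare the two terms in each theorem. ∎

In particular, one set of $O(1/\epsilon)$ features can be refitted to $\exp(\epsilon^{-1/2})$ datasets with no private features.

The two square roots have different informal explanations. Frozen weights may put too much mass on some region of frequencies. The only remedy is to shrink all of them by a factor $1-\eta$ and give the freed mass to the private features, which is affordable only for $\eta\lesssim\sqrt{\epsilon s}$. On a region of probability $s^{-1/2}$ this removes mass $O(\sqrt\epsilon)$. Among $T$ datasets, some such region has excess mass about $(\log T/(J\sqrt s))^{1/2}$. Nonnegativity is essential here: for $s+1\le\epsilon^{-1/2}$, signed private weights replace $\sqrt{s+1}$ by $s+1$ (Remark B.2).

Refitting removes excess mass at no cost, so the obstacle becomes regions that contain no shared feature. For some dataset these have total probability about $\log T/J$. If they form a few times $s$ separate pieces, the private features cannot fill them all, and the remaining error has norm about $\log T/(J\sqrt s)$.

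Finally, we consider datasets that are individually very compressible.

**Theorem 3.6 (Compressible datasets).** *Let Assumption 3.2 hold, with $s=0$.*

*(a) If every $X_t$ has lifted dimension at most $D$, then with probability at least $0.9$ each dataset alone needs at most $D$ features, and*
$$J_{\rm ref}\le\min\left\{DT,\ C\,\frac{\sqrt D+\log(2+\sqrt\epsilon\,T)}{\sqrt\epsilon}\right\}.$$

*(b) Let $p\ge T$, and let $k$ be the Laplace kernel $e^{-\|x-y\|_1}$ or the Gaussian kernel $e^{-\|x-y\|_2^2/2}$. There are $T$ datasets with identical kernel matrices for which, with probability at least $1-1/J_+$,*
$$J_{\rm ref}\ge\frac c{\sqrt\epsilon}\log\left(1+\frac{\sqrt\epsilon\,T}{\log J_+}\right).$$
*For the Laplace kernel, $N=5$ and $D\le15$. For the Gaussian kernel, $D\le N=O(\log\frac1\epsilon\log\log\frac1\epsilon)$.*

For these datasets $J_{\rm ref}=\Omega(T/\log J_+)$ as long as $T\le\epsilon^{-1/2}\log J_+$. In that range, sharing saves only logarithmic factors over compressing each dataset separately. For $T\ge\epsilon^{-1}\log^2J_+$ the two parts match, and $J_{\rm ref}=\Theta(\epsilon^{-1/2}\log T)$.

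*Remark.* The analysis in [1] assumes that sums and differences of datapoints are distinct, which our examples violate. For features from the pool, the lower bounds survive a small generic perturbation, with an arbitrarily small loss in probability. Indeed, each example contains the origin, and almost surely every $z_{\xi_j}(0)\ne0$. The diagonal entry at that point then bounds the weights of any accurate weighting, uniformly over small perturbations. By compactness, transfers for arbitrarily small perturbations would yield a transfer of the same size for the unperturbed datasets.

## 4 Conclusion

We have determined the worst-case cost of sharing compressed random features among many datasets. Greedy fine-tuning reduces this cost by the square root of the number of steps, and refitting reduces it by a further factor of about $\epsilon^{-1/2}$. Even trivially compressible datasets can require polynomially many shared features.

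Some questions remain. Our frozen bounds leave a $\log\log J_+$ gap for $1<\epsilon T<\log^2J_+$. The lower bounds in Theorems 3.3 and 3.6 concern i.i.d. pools, and designed frequencies might evade them. We have also counted features only, and have not analyzed the running time of Algorithm 1 or the effect of subsampling datapoint pairs.

## A Common tools

### A.1 Upper bounds

Let $f_t$ be the square root of the error of the uniform pool weighting on $X_t$. Then $\mathbb Ef_t\le2/\sqrt{J_+}$, and changing one feature changes $f_t$ by at most $4/J_+$. The bounded differences inequality gives
$$\mathbb P\big(f_t>2/\sqrt{J_+}+\gamma/4\big)\le e^{-J_+\epsilon/128}.$$
So the pool is accurate with probability at least $0.9$. In all upper-bound proofs we fix an accurate pool.

We use four published results.

- **Maurey's lemma** [16]. A point in the convex hull of Euclidean vectors of norm at most 1 is within $s^{-1/2}$ of an average of $s\ge1$ of them, with repetitions allowed.
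- **Talagrand's inequality**, in Bousquet's form [3]. Let $y_1,\dots,y_J$ be i.i.d. centered vectors with $\|y_i\|\le1$ and covariance at most $\lambda I$. With probability at least $1-e^{-x}$, we have $\|\sum_iy_i\|\le C(\sqrt J+\sqrt{J\lambda x}+x)$.
- **Gaussian correlation** [19]. The standard Gaussian measure of a finite intersection of symmetric closed convex sets is at least the product of their measures.
- **Partial coloring** [8]. There are absolute constants $c_1,C_1>0$ with the following property. If a symmetric closed convex set $\mathcal B\subset\mathbb R^m$ has standard Gaussian measure at least $e^{-c_1m}$, then $C_1\mathcal B$ contains a vector in $\{-1,0,1\}^m$ with at least $c_1m$ nonzero entries.

### A.2 Lower bounds

Write $\langle f\rangle$ for the mean of a function on the circle $\mathbb R/2\pi\mathbb Z$. The normalized Fejér kernel is
$$F_L(\theta)=\frac{\sin^2(L\theta/2)}{L^2\sin^2(\theta/2)}=\frac1L\sum_{|n|<L}\Big(1-\frac{|n|}L\Big)e^{in\theta}.$$
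These two formulas give $0\le F_L\le F_L(0)=1$ and
$$\langle F_L\rangle=\frac1L,\qquad\frac2{3L}\le\langle F_L^2\rangle\le\frac1L,\qquad\sum_{l=0}^{L-1}F_L\Big(\theta-\frac{2\pi l}L\Big)=1,\tag{2}$$
$$1-\frac{L^2\theta^2}2\le F_L(\theta)\le\frac1{L^2\sin^2(\theta/2)}\le\frac{\pi^2}{L^2\theta^2}\qquad(0<|\theta|\le\pi).\tag{3}$$

Let $\nu$ be a symmetric, finitely supported, rational probability distribution on $\mathbb Z$ with $\nu(0)>0$. Let $X(\nu,x_0)$ be a dataset in which a fraction $\nu(n)$ of the points equals $nx_0$. We write $\nu_L$ for the uniform distribution on $\{-L,\dots,L\}$.

Call $x_0$ *separating* if $|k(0,nx_0)|\le\gamma$ for all integers $n\ne0$. By the Riemann–Lebesgue lemma, every sufficiently long vector is separating.

A weighting $w$ induces a symmetric nonnegative measure on the circle:
$$\mu=\sum_\xi\tilde w(\xi)\,\frac{\delta_{\theta_\xi}+\delta_{-\theta_\xi}}2,\qquad\theta_\xi=\omega^\top x_0,\qquad\tilde w(\xi)=2\cos^2(b)\,w(\xi).$$
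For a real trigonometric polynomial $q=\sum_nq_ne^{in\theta}$ with frequencies in the support of $\nu$, put $\|q\|_\nu^2=\sum_n|q_n|^2/\nu(n)$.

**Lemma A.1.** *Suppose $w$ has error at most $\epsilon$ on $X(\nu,x_0)$.*

*(i) We have $\big|\int q\,d\mu-\mathbb E_Q\,q(\omega^\top x_0)\big|\le\gamma\|q\|_\nu/\sqrt{\nu(0)}$.*

*(ii) If $x_0$ is separating and $\nu(0)\ge1/3$, then $\big|\int q\,d\mu-\langle q\rangle\big|\le3\gamma\|q\|_\nu$ and $\|\tilde w\|_1\ge1-3\gamma$.*

*(iii) If in addition $\nu\ge\nu_L/3$ for $L=\lceil1/\epsilon\rceil$, then $\|\tilde w\|_2\le15\gamma$. Every transfer that serves this dataset has size at least $1/(600\epsilon)$.*

*Proof.* Let $\hat\mu(n)=\int\cos(n\theta)\,d\mu$. The addition formula gives $k_w(0,nx_0)+k_w(0,-nx_0)=2\hat\mu(n)$. Keeping only the rows of the error matrix at the origin, and using convexity and symmetry, we get
$$\nu(0)\sum_n\nu(n)\big(\hat\mu(n)-k(0,nx_0)\big)^2\le\epsilon.\tag{4}$$
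Cauchy–Schwarz gives (i).

In case (ii), the term $n=0$ of (4) bounds $\|\tilde w\|_1=\hat\mu(0)$ from below. The triangle inequality gives
$$\sum_n\nu(n)\big(\hat\mu(n)-1_{n=0}\big)^2\le(\sqrt3+1)^2\epsilon\le9\epsilon,\tag{5}$$
and Cauchy–Schwarz finishes (ii).

For (iii) we use the classical Fejér-kernel argument for power sums [14]. Since $\nu(n)\ge1/(9L)$ for $|n|\le L$, (5) implies
$$\tfrac12\|\tilde w\|_2^2\le\iint F_L(\theta-\theta')\,d\mu(\theta)\,d\mu(\theta')\le\frac1L\sum_{|n|\le L}\hat\mu(n)^2\le(L^{-1/2}+9\gamma)^2\le100\epsilon.$$
So $w$ uses at least $\|\tilde w\|_1^2/\|\tilde w\|_2^2\ge1/(300\epsilon)$ features. At most $s\le c_0/\epsilon$ of them are private. ∎

## B Proof of Theorem 3.3

### B.1 The upper bound

We first thin the pool for all datasets at once, in such a way that the cost of $T$ is multiplied by the largest variance.

**Lemma B.1.** *For each $t\le T$, let $(y_{tj})_{j\le J_+}$ be vectors of norm at most 1, with mean zero and covariance at most $\lambda I$ under the uniform distribution on $j$. Let $J\ge1$ be an integer and $\ell=\log(2+T/J)$. Some probability vector $w$ with at most $J$ nonzero entries satisfies*
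$$\max_t\Big\|\sum_jw_jy_{tj}\Big\|\le C\left(\sqrt{\frac{1+\lambda\ell}J}+\frac\ell J\right).$$

*Proof.* If $T\ge J^2$, then $\log2T\le C\ell$. Sample $J$ indices independently, and apply Talagrand's inequality with $x=\log2T$ and a union bound.

Now let $T<J^2$, so that $\ell\le\log(2+J)$. We may assume that $J$ exceeds a large absolute constant, since otherwise the claim is trivial. Starting from uniform weights, we shrink the support in rounds while maintaining
$$\tfrac12\le\sum_jw_j\le2,\qquad\sum_jw_jy_{tj}y_{tj}^\top\preceq(\lambda+1/\ell)I\quad\text{for all }t.\tag{6}$$

Suppose the support has size $n>J$. Let $S$ consist of its $\lceil n/2\rceil$ lightest indices, each of which has weight at most $4/n$. On $\mathbb R^S$ consider the $2T+1$ linear maps
$$Ax=\sum_{j\in S}x_jw_jg_j,\qquad\text{where }g_j=1,\quad g_j=y_{tj},\quad\text{or}\quad g_j=y_{tj}y_{tj}^\top.$$
Matrices carry the Frobenius norm. Every map has $\|A\|_{\rm op}^2\le\|A\|_F^2\le8/n$. By (6), the maps with $g_j=y_{tj}$ also have $\|A\|_{\rm op}^2\le4(\lambda+1/\ell)/n$.

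By Gaussian concentration, the set $\{x:\|Ax\|\le\|A\|_F+u\|A\|_{\rm op}\}$ has Gaussian measure at least $1-e^{-u^2/2}$. Take $u=C\sqrt\ell$ with $C$ large. By Gaussian correlation, the intersection of these sets has measure at least
$$\exp\big(-2(2T+1)e^{-u^2/2}\big)\ge e^{-c_1J/2}\ge e^{-c_1|S|}.$$
Let $x$ be the resulting partial coloring, with its sign chosen so that at least half of its nonzero entries are $-1$. Replace $w_j$ by $(1+x_j)w_j$ for $j\in S$.

The support now has size at most $(1-c_1/4)n$. The total weight and each second-moment matrix have changed by at most $C\sqrt{\ell/n}$. Each $\sum_jw_jy_{tj}$ has changed by at most $C\sqrt{(1+\lambda\ell)/n}$.

The values of $n$ decrease geometrically and all exceed $J$. So the accumulated changes are at most $C\sqrt{\ell/J}$ and $C\sqrt{(1+\lambda\ell)/J}$ respectively. For large $J$ the former is below $\min\{1/2,1/\ell\}$, so (6) persists. Once the support has size at most $J$, normalize $w$. ∎

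*Proof of Theorem 3.3(a).* Put $\lambda=(s+1)^{-1/2}$, $r=\gamma/24$ and $\eta=r/\lambda\le1$. Let $\Sigma_t$ be the covariance of $(v_{tj})_j$, and let $M_t=(I+\Sigma_t/\lambda)^{-1/2}$. The vectors $M_tv_{tj}$ have norm at most 1 and covariance at most $\lambda I$. Apply Lemma B.1 to them with
$$J=\big\lceil C\epsilon^{-1}\big(1+\lambda\log(2+\epsilon T)\big)\big\rceil.$$
Here $\ell\le\log(2+\epsilon T)$ and $\ell/J\le\epsilon/(C\lambda)\le\gamma/C$. For large $C$ we obtain $w_0$ such that $\|M_tv_t(w_0)\|\le r$ for all $t$.

If $s=0$, then $\lambda=1$ and $\Sigma_t\preceq I$ give $\|v_t(w_0)\|\le\sqrt2\,r$, and (1) finishes the proof.

Let $s\ge1$. Fix $t$ and a unit vector $h$. For uniform $j$, put $f=\langle h,v_{tj}\rangle$, $\sigma^2=\mathbb Ef^2$ and $\zeta=-\min f$. Since $(f+\zeta)(1-f)\ge0$ and $\mathbb Ef=0$, we have $\sigma^2\le\zeta$. Therefore
$$\langle h,v_t(w_0)\rangle\le r\|M_t^{-1}h\|=r\sqrt{1+\sigma^2/\lambda}\le r+\eta\zeta.\tag{7}$$
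Hence the minimum of $\langle h,\cdot\rangle$ over the convex set $(1-\eta)v_t(w_0)+\eta\operatorname{conv}_j(v_{tj})$ is at most $r$. This holds for every unit $h$, so the set contains a point of norm at most $r$.

Apply Maurey's lemma to the second summand of that point. We get a probability vector $w_t=(1-\eta)w_0+u_t$, with $u_t\ge0$ supported on at most $s$ features, such that
$$\|v_t(w_t)\|\le r+\eta/\sqrt s\le3r=\gamma/8.$$
Now use (1). ∎

**Remark B.2.** Suppose $u_t$ may be signed and $2\le s+1\le\epsilon^{-1/2}$. Take instead $\lambda=1/(s+1)$, $r=\gamma/48$ and $\eta=r\sqrt{s+1}$. We still have $\ell/J\le\gamma/C$, and the square-root expression in (7) is at most $r+\eta\max|f|$. So $-v_t(w_0)$ is within $r$ of $\eta\operatorname{conv}_j(\pm v_{tj})$. Maurey's lemma gives an $s$-sparse correction with residual at most $3r$. The corrected weights sum to at least $1/2$, so normalizing them at most doubles the residual. Since (1) also holds for signed vectors summing to 1, $C\epsilon^{-1}\big(1+\log(2+\epsilon T)/(s+1)\big)$ shared features suffice.

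### B.2 The lower bound

Put $m=\lceil3\sqrt{s+1}\rceil$, $L=\lceil1/\epsilon\rceil$ and $\nu=(\delta_0+\nu_m+\nu_L)/3$. The datasets are
$$X_t=X(\nu,\Delta^te_1),\qquad1\le t\le T,$$
where $\Delta$ is large. In particular, every $\Delta^te_1$ is separating. Lemma A.1(iii) gives the term $c/\epsilon$. We may therefore assume that $U=\epsilon T/\log J_+$ exceeds a large absolute constant.

Write $\theta_{jt}=\Delta^t\omega_j^\top e_1\bmod2\pi$ and $G=F_m-1/m$. Let $W$ be the compact set of probability vectors on the pool with at most $J$ nonzero entries and Euclidean norm at most $30\gamma$.

**Step 1: private features cannot remove excess mass.** We claim that a frozen transfer of size $J$ implies
$$\exists\,w\in W:\qquad\sum_jw_jG(\theta_{jt})\le30\gamma\quad\text{for all }t.\tag{8}$$

Since $0\le\tilde u_t\le\tilde w_t$, Lemma A.1(iii) gives $\|\tilde u_t\|_1\le15\gamma\sqrt s$. Also $\|\tilde w_t\|_1\ge1-3\gamma$. So $\tilde w_0\ne0$, and we can scale $w_0$ to make $\tilde w_0$ a probability vector. Then
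$$\alpha_t\ge1-18\gamma\sqrt{s+1}\ge1-6\gamma m\ge\tfrac12.$$
As $\alpha_t\tilde w_0\le\tilde w_t$, it follows that $\tilde w_0\in W$.

By (2), $\|F_m\|_\nu\le3$. The private features contribute nonnegatively to $\int F_m\,d\mu$, so Lemma A.1(ii) gives
$$\sum_j\tilde w_0(\xi_j)F_m(\theta_{jt})\le\frac{1/m+9\gamma}{\alpha_t}\le\frac{1+12\gamma m}m+18\gamma=\frac1m+30\gamma.$$
This proves (8).

**Step 2: some dataset has excess mass.** Suppose for now that the $\theta_{jt}$ are independent and uniform. We combine a lower bound on a tail probability with a union bound, in the manner of Klein and Young [12].

By (2) and $m\ge3$, we have $\sigma^2:=\langle G^2\rangle\ge1/(3m)$. Put $\beta=61\gamma/\sigma^2$, so that $\beta\le183\gamma m\le1$. Fix $w\in W$ and $t$, and let $E$ be the event $\sum_jw_jG(\theta_{jt})>31\gamma$.

Let $\mathbb P'$ give the phases in the support of $w$ independent densities $1+\beta G$. Under $\mathbb P'$ the sum has mean $61\gamma$. Its variance is at most $\|w\|_2^2/4\le(15\gamma)^2$, because $G$ takes values in an interval of length 1. Chebyshev's inequality gives $\mathbb P'(E)\ge3/4$. By Cauchy–Schwarz,
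$$\mathbb P(E)\ge\frac{\mathbb P'(E)^2}{(1+\beta^2\sigma^2)^J}\ge\tfrac12e^{-C_2\epsilon mJ},\qquad C_2=3\cdot61^2.$$

The set $W$ contains a $\gamma$-net in $\ell_1$ of size at most $(3J_+/\gamma)^J\le J_+^{2J}$. If (8) holds, some net point avoids $E$ for every $t$. Hence (8) has probability at most
$$\exp\Big(2J\log J_+-\tfrac T2e^{-C_2\epsilon mJ}\Big).$$
For $J=\lfloor\log U/(2C_2\epsilon m)\rfloor$, the exponent is at most $\epsilon^{-1}\log J_+\cdot(\log U-\sqrt U/2)\le-3$.

**Step 3: the true phases.** For a nonzero integer vector $(n_t)$, the corresponding Fourier coefficient of the law of $(\theta_{jt})_{t\le T}$ is $k\big(0,\sum_tn_t\Delta^te_1\big)$. This tends to zero as $\Delta\to\infty$. Different $j$ are independent, so the whole array converges in distribution to independent uniform phases.

Since $W$ is compact, (8) defines a closed set of arrays. By the portmanteau theorem, its probability is below $0.1$ for large $\Delta$. Outside this event, $J_{\rm frz}\ge\log U/(2C_2\epsilon m)$. ∎

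## C Proof of Theorem 3.4

### C.1 The upper bound

The next lemma shows that reserving mass $\eta$ raises the success probability to $1-e^{-c\eta n}$, in any dimension. Theorem 3.4 uses it with $\rho=1$. Smaller values of $\rho$ serve Theorem 3.6, and rest on the exchangeability argument behind the sampling lemma of Gärtner and Welzl [7].

**Lemma C.1.** *Let $v_1,v_2,\dots$ be i.i.d. centered vectors in $\mathbb R^D$ whose support is finite, with convex hull $\mathcal H$ of diameter at most 1. Let $0<\eta\le1/2$ and*
$$d_i=\operatorname{dist}\big(0,\ (1-\eta)\operatorname{conv}(v_1,\dots,v_i)+\eta\mathcal H\big).$$
*If $n\ge1$, $\eta\le\rho\le1$ and $\rho\ge\min\{1,(D+1)/n\}$, then*
$$\mathbb P\big(d_{2n}^2\ge18\rho/n\big)\le e^{-\eta n/18}.$$

*Proof.* Fix $i\ge n$ and condition on $v_1,\dots,v_i$. Suppose $d_i>0$. Write the nearest point as $y=(1-\eta)y'+\eta y''$, with $y'$ in the sample hull and $y''\in\mathcal H$, and let $h=y/d_i$. The points $y'$ and $y''$ minimize $\langle h,\cdot\rangle$ over their respective hulls. Call the two minima $a$ and $a-\zeta$, where $\zeta\ge0$. Then $a=d_i+\eta\zeta$. Define
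$$R=\frac{(a-\langle h,v_{i+1}\rangle)_+}a.$$
Since $v_{i+1}$ is centered, the conditional mean of $R$ is at least 1. Also $0\le R\le\zeta/a\le1/\eta$.

When $R>0$, consider the point $y+\beta(v_{i+1}-y')$ with $\beta=d_iaR/2$. We have $\beta\le1/2\le1-\eta$, so this point is feasible at step $i+1$. Hence
$$d_{i+1}^2\le d_i^2-2\beta d_iaR+\beta^2=d_i^2\big(1-\tfrac34a^2R^2\big).$$
As $a\ge d_i$, this gives $d_{i+1}^{-2}\ge d_i^{-2}+\frac34R^2$, which also holds when $R=0$.

Let $\Phi_i=\exp(-\eta\rho/d_i^2)$, with $\Phi_i=0$ and $R=0$ when $d_i=0$. Since $1-e^{-3x/4}\ge\frac12\min\{1,x\}$ for $x\ge0$,
$$\Phi_i-\Phi_{i+1}\ge\tfrac12\Phi_i\min\{1,\eta\rho R^2\}.\tag{9}$$
Considering $R\le1/(2\rho)$ and $R>1/(2\rho)$ separately, and using $R\le1/\eta$, we also have
$$R\le\frac1{2\rho}1_{R>0}+\frac2\eta\min\{1,\eta\rho R^2\}.\tag{10}$$

Write $\phi_i=\mathbb E\Phi_i$. If $R>0$, then deleting $v_{i+1}$ from $v_1,\dots,v_{i+1}$ strictly increases the distance. By Carathéodory's theorem, at most $D+1$ indices have that property. Since $\Phi_{i+1}$ is symmetric in the sample, exchangeability gives $\mathbb E[\Phi_{i+1}1_{R>0}]\le\rho\phi_{i+1}$. Therefore
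$$\mathbb E[\Phi_i1_{R>0}]\le(\phi_i-\phi_{i+1})+\rho\phi_i.$$
Multiply (10) by $\Phi_i$, take expectations and use (9):
$$\phi_i\le\mathbb E[\Phi_iR]\le\frac{\phi_i}2+\Big(\frac1{2\rho}+\frac4\eta\Big)(\phi_i-\phi_{i+1}).$$
As $\rho\ge\eta$, we get $\phi_{i+1}\le(1-\eta/9)\phi_i$, and so $\phi_{2n}\le e^{-\eta n/9}$. On the event $d_{2n}^2\ge18\rho/n$ we have $\Phi_{2n}\ge e^{-\eta n/18}$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.4(a).* Let $0<\delta\le1/2$, $n\ge36\log(1/\delta)$ and $\eta=18\log(1/\delta)/n$. Draw $2n$ shared features uniformly and independently from the pool, and apply Lemma C.1 to one dataset $X_t$.

If $s\ge1$, round the reserved mass by Maurey's lemma, at cost $\eta/\sqrt s$. If $s=0$, move it onto the shared features, at cost at most $\eta$. So with probability at least $1-\delta$ there is a probability vector $w_t$, on the shared features and at most $s$ others, with
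$$\|v_t(w_t)\|\le\sqrt{\frac{18\rho}n}+\frac{C\log(1/\delta)}{n\sqrt{s+1}}.\tag{11}$$

Take $\rho=1$, $\delta=1/(2T)$ and $n=\big\lceil C\big(\epsilon^{-1}+\log(2T)/\sqrt{\epsilon(s+1)}\big)\big\rceil$. Assumption 3.2(b) ensures $n\ge36\log2T$. With probability at least $1/2$ over the draw, $\|v_t(w_t)\|\le\gamma/8$ for all $t$. By (1), a transfer of size $2n$ exists. ∎

### C.2 The lower bound

Lemma A.1(iii) supplies datasets that require $c/\epsilon$ shared features. It therefore suffices to construct datasets that require $c\log T/\sqrt{\epsilon(s+1)}$.

Put $m=s+1$, $B=\lfloor\sqrt m/(600\gamma)\rfloor$ and $L=3B$. Assumption 3.2(b) gives $B\ge3m$. Fix a separating $x_0$, and let $\tau_t=5Lt$. The datasets are $X_t=X(\nu^{(t)},x_0)$, where
$$\nu^{(t)}=\tfrac12\delta_0+\tfrac12\,\mathrm{Unif}\big(\{-\tau_t,0,\tau_t\}+\{-2L,\dots,2L\}\big).$$
Every point in the support of $\nu^{(t)}$ has mass at least $1/(30L)$. Consider a refitted transfer of size $J$, with arbitrary features.

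**Step 1: choosing a dataset.** Divide the circle into $B$ equal half-open arcs with centers $\psi_i=2\pi i/B$. The shared features give at most $2J$ points $\pm\theta_\xi$, which do not depend on $t$. The $3m$ least populated arcs contain $n\le6mJ/B$ of these points.

Suppose that $6^n\le T$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le t\le6^n$ such that $5Lt\theta$ is within $\pi/3$ of $2\pi\mathbb Z$ for all $n$ points $\theta$. So $\cos(\tau_t\theta)\ge1/2$ at each of them.

Let $\mu$ be the measure induced by $w_t$. The private features of $X_t$ meet at most $2s$ arcs. Hence some set $I$ of $m$ of the chosen arcs contains no private point.

**Step 2: a polynomial that detects the error.** Let $q=\sum_{i\in I}q^{(i)}$, where
$$q^{(i)}(\theta)=F_L(\theta-\psi_i)^2\Big[1-2\cos(\tau_t\theta)-3B^2\sin^2\frac{\theta-\psi_i}2\Big].$$
Its frequencies lie in the support of $\nu^{(t)}$.

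Outside arc $i$ we have $B^2\sin^2\frac{\theta-\psi_i}2\ge1$, so the bracket is nonpositive. At the atoms of $\mu$ inside arc $i$, it is nonpositive because $\cos(\tau_t\theta)\ge1/2$. Thus $\int q\,d\mu\le0$.

The cosine term of $q^{(i)}$ has mean zero, since $\tau_t$ exceeds the degree of $F_L^2$. By (2) and (3),
$$\langle q\rangle\ge m\Big(\frac2{3L}-\frac{3B^2}{L^3}\Big)=\frac m{9B}>66\gamma\sqrt m.$$

On the other hand, (3) gives $|q^{(i)}|\le4F_L(\cdot-\psi_i)$. The $\psi_i$ are multiples of $2\pi/L$, so (2) gives $|q|\le4$ and $\langle|q|\rangle\le4m/L$. Hence $\|q\|_{\nu^{(t)}}^2\le30L\langle q^2\rangle\le480m$. Lemma A.1(ii) now yields
$$\langle q\rangle\le3\gamma\sqrt{480m}<66\gamma\sqrt m,$$
a contradiction.

Therefore $6^n>T$, and
$$J\ge\frac{Bn}{6m}\ge\frac{c\log T}{\sqrt{\epsilon(s+1)}}.\qquad∎$$

## D Proof of Theorem 3.6

### D.1 The upper bound

By Carathéodory's theorem for cones, $\bar V_t$ is a nonnegative combination of at most $D$ of the matrices $V_{X_t}(\xi_j)$. So $D$ features serve any one dataset, and $J_{\rm ref}\le DT$.

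For the other bound, use (11) with $s=0$ and
$$\delta=\frac1{2+\gamma T\sqrt D},\qquad n=\Big\lceil\frac C\gamma\Big(\sqrt D+\log\frac1\delta\Big)\Big\rceil,\qquad\rho=\min\Big\{1,\max\Big\{\eta,\frac{D+1}n\Big\}\Big\}.$$
The right side of (11) is then at most $\gamma/8$. So some draw of $2n$ shared features serves all but at most $\delta T\le1/(\gamma\sqrt D)$ datasets. Add $D$ shared features for each remaining dataset, which is at most $\sqrt D/\gamma$ in total. Since $\log(1/\delta)\le\log(2+\gamma T)+\sqrt D$, the bound follows. ∎

### D.2 The lower bound

For both kernels, the coordinates of $\omega\sim Q$ are i.i.d. We take $X_t=X(\nu,he_t)$ for a suitable $\nu$ and $h>0$, so that all kernel matrices coincide. Let $\theta=h\,\omega^\top e_1$. For each kernel we construct an even trigonometric polynomial $q$ with
$$\mathbb Eq(\theta)>\frac{\gamma\|q\|_\nu}{\sqrt{\nu(0)}},\qquad\mathbb P\big(q(\theta)>0\big)\le C_3\gamma\le\tfrac12,\tag{12}$$
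where $C_3\ge1$ is an absolute constant.

**Why (12) suffices.** By Lemma A.1(i), an accurate weighting for $X_t$ has $\int q\,d\mu>0$. It must therefore use a feature with $q(h\,\omega_j^\top e_t)>0$. These events are independent over $j$ and $t$. So a fixed set of at most $J$ pool indices serves every dataset with probability at most
$$\big(1-(1-C_3\gamma)^J\big)^T\le\exp\big(-Te^{-2C_3\gamma J}\big).$$

Put $U=\gamma T/\log J_+$ and $J=\lfloor\log(1+U)/(4C_3\gamma)\rfloor$. Since $\log(1+U)\le U/\sqrt{1+U}$,
$$Te^{-2C_3\gamma J}\ge\frac T{\sqrt{1+U}}\ge\frac{T\log(1+U)}U\ge4J\log J_+.$$
If $J\ge1$, a union bound over at most $J_+^J$ sets gives $\mathbb P(J_{\rm ref}\le J)\le J_+^{-3J}$. If $J=0$, this event is impossible. Outside it, $J_{\rm ref}\ge\log(1+U)/(4C_3\gamma)$.

**The Laplace kernel.** Take $\nu=\nu_2$, $h=32\gamma\le1$ and
$$q(\theta)=(1-\cos\theta)\big(\tfrac12-\cos\theta\big)=1-\tfrac32\cos\theta+\tfrac12\cos2\theta.$$
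Then $\|q\|_\nu/\sqrt{\nu(0)}=7.5$, while
$$\mathbb Eq(\theta)=(1-e^{-h})\big(1-\tfrac12e^{-h}\big)\ge h/4=8\gamma.$$
Moreover, $q(\theta)>0$ forces $|\omega^\top e_1|>1/h$. For a standard Cauchy variable this has probability at most $h$. So (12) holds with $N=5$.

**The Gaussian kernel.** Here the rare frequencies lie in a thin tail, and $q$ must decay faster than the density grows away from that tail. Let $\kappa\ge4$ be an integer, $h^2=\pi/\kappa$ and $a_\kappa=\kappa^{-1/2}e^{-\pi\kappa/2}$. Write $\theta\equiv\pi+u\pmod{2\pi}$ with $|u|\le\pi$. The density of $u$ is
$$\varphi(u)=\frac1{h\sqrt{2\pi}}\sum_{n\text{ odd}}e^{-(u+n\pi)^2/(2h^2)}.$$
The sum is within a constant factor of its largest term, $e^{-\kappa(\pi-|u|)^2/(2\pi)}$. Hence
$$c\kappa a_\kappa\le\varphi(u)\le C\kappa a_\kappa e^{\kappa|u|}.\tag{13}$$

Following Ingham's product construction [11], set
$$g(u)=\prod_{i=1}^{4\kappa}F_{\lceil6\kappa/i\rceil}(u).$$
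By (3), each factor with $i\le\kappa|u|$ is at most $(\pi/6)^2<1/e$. So $g(u)\le e^{1-\kappa|u|}$. By (3) and the convergence of $\sum_ii^{-2}$, we also have $g(u)\ge1-C\kappa^2u^2$. For a large integer constant $A$, define
$$q(\pi+u)=g(u)\,F_{A\kappa}(u)\,\big(2F_\kappa(u)-1\big).$$
This polynomial is even and has degree $L=O(\kappa\log\kappa)$. It satisfies $\sum_n|q_n|\le3$, because the coefficients of each Fejér kernel are nonnegative and sum to 1.

By (3) and (13), the following hold with constants independent of $A$:

- $q\ge0$ for $|u|\le1/\kappa$, and $q\ge1/2$ for $|u|\le c/(A\kappa)$;
- $|q|\,\varphi\le C\kappa a_\kappa/(A\kappa u)^2$ for $|u|>1/\kappa$;
- $q\le0$ for $|u|\ge5/\kappa$.

The first two give $\mathbb Eq(\theta)\ge(c/A-C/A^2)a_\kappa\ge c_2a_\kappa$ for an absolute $c_2>0$, once $A$ is fixed large enough. The third and (13) give $\mathbb P(q(\theta)>0)\le Ca_\kappa$.

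Choose the largest $\kappa$ with $c_2a_\kappa>9\gamma$. It is at least 4 because $\epsilon\le c_0$, and it is $O(\log\frac1\epsilon)$. Since $a_\kappa/a_{\kappa+1}$ is bounded, $a_\kappa\le C\gamma$.

Give each integer $|n|\le L$ multiplicity $\lceil L|q_n|\rceil$. This uses at most $6L$ points. Add copies of 0 until $N=9L$. Then $\nu(0)\ge1/3$ and $\nu(n)\ge|q_n|/9$. So $\|q\|_\nu^2\le27$ and $\|q\|_\nu/\sqrt{\nu(0)}\le9$, which proves (12).

Finally, for $x_0=he_t$,
$$z_\xi(nx_0)z_\xi(n'x_0)=\cos\big((n-n')\theta_\xi\big)+\cos\big((n+n')\theta_\xi+2b\big).$$
This is a function of $|n-n'|$ plus a function of $n+n'$. The lifted dimension is therefore at most $(2L+1)+(4L+1)\le N$. ∎
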